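# A Short Proof of Adaptivity for Block Thresholding in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Zhou proposed estimating the slope function of a functional linear model by blockwise James–Stein shrinkage of empirical principal component coefficients. Their proof of rate adaptivity rests on a perturbation analysis of individual eigenfunctions. We give a short proof that avoids this analysis. Given the predictors, the problem is exactly a Gaussian sequence problem in the empirical eigenbasis, and the tail of the slope function in that basis is bounded by an elementary inequality. The proof needs neither eigenvalue spacing nor regularity of the sample paths, and it extends the range of exponents from $2<\alpha<\beta$ to $1<\alpha<\beta$. The original statement needs one correction, since its assumptions allow the risk to be infinite. We show that this is the only obstruction, and that it disappears if the estimator is set to zero when the largest empirical eigenvalue is below $1/n$.

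**Keywords:** Adaptive estimation; Block thresholding; Functional principal components; Gaussian sequence model; Slope function; Spectral projection.

**AMS 2020 Subject Classification:** Primary 62J05; secondary 62G20, 62R10.

## 1 Introduction

Regression of a scalar response on a random curve is a basic problem of functional data analysis. In its linear form, the data are independent and identically distributed pairs $(X_i,Y_i)$ with
$$Y_i=a+\langle X_i,b\rangle+Z_i,\qquad i=1,\dots,n. \tag{1}$$
Here $X_i$ and $b$ belong to $L_2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The errors $Z_i$ are $N(0,\sigma^2)$ and independent of the predictors. An estimator $\hat b$ of the slope function is judged by its risk $\mathbb E\|\hat b-b\|^2$.

Suppose that the covariance eigenvalues decay like $j^{-\alpha}$ and that the coefficients of $b$ in the covariance eigenbasis are $O(j^{-\beta})$. Under regularity conditions, Hall and Horowitz (2007) identified the minimax rate
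$$r_n=n^{-\frac{2\beta-1}{\alpha+2\beta}}$$
and attained it with a cut-off depending on $\alpha$ and $\beta$. Cai and Zhou (2008) replaced the cut-off by block thresholding. Their main theorem asserts that the resulting estimator attains $r_n$ for all $2<\alpha<\beta$. A journal version appeared as Cai, Zhang and Zhou (2018); our comparisons, including the correction below, concern only the earlier manuscript. Other adaptive procedures are due to Comte and Johannes (2012), who work in a prescribed basis, and to Brunel, Mas and Roche (2016), who treat prediction. Yan and Yao (2026) study principal component regression for discretely observed curves.

The argument of Cai and Zhou compares each empirical eigenfunction with its population counterpart. It has seven lemmas, which include sharp moment and deviation bounds for eigenfunctions, variance approximations for the empirical coefficients, and an oracle inequality for non-Gaussian errors.

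In the present paper we compute the loss in the empirical eigenbasis, where the noise is exactly Gaussian given the predictors. Only one tail sum of the coefficients of $b$ in this basis has to be controlled. A tail sum is unaffected by rotations among the eigenfunctions within the tail, so it can be bounded without estimating any of them. The proof uses three elementary lemmas, and the only result it takes from perturbation theory is Weyl's inequality for eigenvalues.

The ingredients have precedents. The conditional Gaussian representation appears in Meister (2011, Section 3). Section 4 of that paper also controls inner products between empirical and population eigenfunctions through the residuals in our Lemma 1, in order to prove asymptotic equivalence. The inequality behind Lemma 1 is a one-vector case of the $\sin\Theta$ theorem of Davis and Kahan (1970). Wahl (2018, Proposition 5) bounds the bias of principal component regression by splitting the slope at an index below the cut-off, as we do. His remainder is a distance between spectral projections of equal rank, which our argument avoids. Lemma 3 is a crude form of the block oracle inequalities in Cai (1999); see Cavalier and Tsybakov (2002) for blockwise Stein rules in inverse problems with a known operator. Our contribution is to show that these simple tools suffice for the adaptation theorem, and to determine exactly when its conclusion holds.

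Section 2 describes the estimator and its conditional distribution. Section 3 states the theorem and explains the correction. Section 4 contains the proofs.

## 2 Methodology

We first set up the principal components and then recall the procedure. Throughout, $n\ge3$ and, as in Cai and Zhou (2008), $\sigma>0$ is known.

### 2.1 Spectral decomposition

Write $(f\otimes f)u=\langle f,u\rangle f$. The covariance operator $K$ of $X_1$, assumed positive definite, and its empirical version have the decompositions
$$K=\sum_{j\ge1}\theta_j\,\phi_j\otimes\phi_j,\qquad \hat K=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X)=\sum_{j\ge1}\hat\theta_j\,\hat\phi_j\otimes\hat\phi_j .$$
Both eigenvalue sequences are nonincreasing, and ties are allowed. Both $\{\phi_j\}$ and $\{\hat\phi_j\}$ are orthonormal bases, the latter depending only on the predictors. Put
$$b_j=\langle b,\phi_j\rangle,\qquad \check b_j=\langle b,\hat\phi_j\rangle,\qquad x_{i,j}=\langle X_i-\mathbb EX_i,\phi_j\rangle,\qquad \hat x_{i,j}=\langle X_i-\bar X,\hat\phi_j\rangle .$$

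For $\hat\theta_j>0$, define the standardized coefficient
$$\tilde d_j=\frac{1}{n\hat\theta_j^{1/2}}\sum_{i=1}^n(Y_i-\bar Y)\hat x_{i,j}.$$
Since $\sum_i\hat x_{i,j}=0$ and $\sum_i\hat x_{i,j}\hat x_{i,k}=n\hat\theta_j\mathbf 1\{j=k\}$, substitution of (1) gives
$$\tilde d_j=\check d_j+\frac{\sigma}{\sqrt n}z_j,\qquad\text{where}\quad \check d_j=\hat\theta_j^{1/2}\check b_j,\quad z_j=\sum_{i=1}^n\frac{\hat x_{i,j}}{(n\hat\theta_j)^{1/2}}\frac{Z_i}{\sigma}. \tag{2}$$
The weight vectors defining the $z_j$ are orthonormal in $\mathbb R^n$. Hence, given $X_1,\dots,X_n$, the $z_j$ are independent standard normal variables. We write $\mathbb E_*$ for expectation given $X_1,\dots,X_n$.

### 2.2 The block thresholding procedure

The procedure retains the first $J$ components, where
$$J=\#\{j:\hat\theta_j>n^{-1/3}\hat\theta_1\}\le n .$$
In the notation of Cai and Zhou, $J=\hat m^*-1$. The weakly geometric block lengths, which they take from Cai, Low and Zhao (2000), are $L_i=\lfloor q^{i+1}\rfloor$ with $q=1+1/\log n$. Let $s_0=0$, $s_i=L_1+\dots+L_i$, and
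$$B_i=\{j\le J:\ s_{i-1}<j\le s_i\},\qquad S_i^2=\sum_{j\in B_i}\tilde d_j^{\,2}.$$
Fix $\lambda>1$; the original choice is $\lambda=2$. The estimator is defined by
$$\hat d_j=\Big(1-\frac{\lambda L_i\sigma^2}{nS_i^2}\Big)_+\tilde d_j\quad(j\in B_i),\qquad \hat b_j=\hat\theta_j^{-1/2}\hat d_j,\qquad \hat b=\sum_{j\le J}\hat b_j\hat\phi_j . \tag{3}$$
If $\hat\theta_1=0$, then $J=0$ and $\hat b=0$. We also consider the safeguarded version
$$\hat b^\circ=\hat b\,\mathbf 1\{\hat\theta_1\ge1/n\}.$$
Safeguards of this kind are standard; see, for example, Cardot and Johannes (2010).

We need little about the blocks. From $1<q<2$, $L_i\le q^{i+1}\le2L_i$ and $s_i\le q^{i+2}/(q-1)$ we obtain
$$s_1\le4,\qquad s_{i+1}\le5s_i,\qquad L_i\ge\frac{s_i}{4\log n}\qquad(i\ge1). \tag{4}$$

## 3 Theoretical property

Let $\mathcal G=\mathcal G(\alpha,\beta,M)$, with $M=\{M_0,M_1,M_r'\}$, be the set of distributions in model (1) such that, for all integers $j,k,r\ge1$,
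$$M_0^{-1}j^{-\alpha}\le\theta_j\le M_0j^{-\alpha}, \tag{5}$$
$$\sum_{l\ge k}b_l^2\le M_1k^{1-2\beta}, \tag{6}$$
$$\mathbb E\,x_{1,j}^{2r}\le M_r'\theta_j^r . \tag{7}$$
In particular, $\|b\|^2\le M_1$.

The class $\mathcal F$ in Theorem 1 of Cai and Zhou (2008) is defined by (5), (7), the bound $|b_j|\le M_*j^{-\beta}$, and two further requirements. One is the spacing condition $\theta_j-\theta_{j+1}\ge M_0^{-1}j^{-\alpha-1}$. The other consists of one-sided continuity of the predictor together with moment bounds on its values and increments. The class $\mathcal F_1$ in their Theorem 2 has $\sum_j j^{2\beta-1}b_j^2\le M_*$ in place of the bound on $|b_j|$. Either condition on $b$ implies (6), so both classes are contained in a class $\mathcal G$ with the same exponents.

**Theorem 1** *Let $1<\alpha<\beta$.*

*(i) There are constants $C$ and $C_D$ such that, for all $n\ge3$ and all $D>0$,*
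$$\sup_{\mathcal G}\mathbb E\|\hat b^\circ-b\|^2\le Cn^{-\frac{2\beta-1}{\alpha+2\beta}},\qquad \sup_{\mathcal G}\mathbb P(\hat b^\circ\ne\hat b)\le C_Dn^{-D}.$$

*(ii) Let $\mathcal H\subset\mathcal G$ be any class over which the maximum risk of the unmodified estimator $\hat b$ is finite at some sample size $n_0\ge3$. Then there is a constant $C'$ such that, for all $n\ge n_0$,*
$$\sup_{\mathcal H}\mathbb E\|\hat b-b\|^2\le C'n^{-\frac{2\beta-1}{\alpha+2\beta}}.$$

Cai and Zhou state the bound in (ii) over $\mathcal F$ and $\mathcal F_1$ with no finiteness condition. In that form it is false. The cut-off $J$ depends only on ratios of eigenvalues, so it gives no protection when all of $\hat K$ is very small.

**Proposition 1** *For any $2<\alpha<\beta$ and suitable constants in the definitions of the classes, there is a distribution in $\mathcal F\cap\mathcal F_1$ under which $\mathbb E\|\hat b-b\|^2=\infty$ for every $n\ge3$.*

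A rate bound implies finite risk. Part (ii) therefore proves the original assertion on every subclass on which it is true. Part (i) gives the rate on the whole class, and also shows that $\|\hat b-b\|^2=O_P(r_n)$ uniformly over $\mathcal G$.

**Remark 1** The finiteness condition is mild. It holds if $\sup_{\mathcal H}\mathbb E\|X_1-X_2\|^{-\eta}<\infty$ for some $\eta>0$. In particular, it holds for the class of all members of $\mathcal G$ with Gaussian predictors.

**Remark 2** In (3) the last block keeps its prescribed length $L_i$ in the threshold. This agrees with the formula of Cai and Zhou for the block lengths and with their convention that coefficients beyond $J$ are zero. If $L_i$ were reduced to the number of indices of that block not exceeding $\hat m^*$, the bounds would hold with $r_n+n^{-2/3}$ in place of $r_n$. The extra term matters only when $\beta>\alpha+3/2$, and for that variant it cannot be removed.

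Proposition 1 and the remarks are verified in Section 4.4. They are not used in the proof of Theorem 1.

## 4 Proofs

We state three lemmas, deduce the theorem, and then prove the lemmas. Unless otherwise indicated, positive constants $c$ and $C$, the constants implicit in $\asymp$, and the meaning of "large $n$" depend only on $\alpha,\beta,\sigma,\lambda$ and $M$.

Let $\Delta$ be the operator norm of $\hat K-K$. Weyl's inequality for nonnegative compact operators (see Hsing and Eubank, 2015, Chapter 4) states that
$$|\hat\theta_j-\theta_j|\le\Delta\qquad\text{for all }j. \tag{8}$$

### 4.1 Technical lemmas

The first lemma is deterministic. It carries a tail bound from the population basis to the empirical basis.

**Lemma 1** *If $k,m\ge1$ and $\theta_k\ge2\hat\theta_m$, then*
$$\sum_{j>m}\check b_j^2\le2\sum_{l>k}b_l^2+8\|b\|^2\sum_{l\le k}\frac{\|(\hat K-K)\phi_l\|^2}{\theta_l^2}.$$

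The second lemma contains the two facts needed about the predictors. Put
$$\delta=\tfrac14n^{-1/3}\theta_1,\qquad A=\{\Delta\le\delta\}.$$

**Lemma 2** *Under (5) and (7) with $\alpha>1$, for all $l\ge1$ and $D>0$,*
$$\mathbb E\|(\hat K-K)\phi_l\|^2\le\frac{C\theta_l}{n},\qquad \mathbb P(A^c)\le C_Dn^{-D}.$$

The third lemma concerns a single Gaussian block. Here $|\cdot|$ denotes the Euclidean norm.

**Lemma 3** *Let $y=d+\nu z$, where $d\in\mathbb R^\ell$, $\nu>0$ and $z\sim N(0,I_\ell)$. For $L\ge\ell$, let $\hat d=(1-\lambda L\nu^2/|y|^2)_+\,y$. Then, with $c$ and $C$ depending only on $\lambda>1$,*
$$\mathbb E|\hat d-d|^2\le C\min\{L\nu^2,\ |d|^2+\nu^2e^{-cL}\}.$$

### 4.2 Proof of Theorem 1

**Part (i).** We begin with a bound valid for every realization of the predictors. Let $V_n=1/\hat\theta_1$ if $\hat\theta_1>0$, and $V_n=0$ otherwise. For $j\le J$, (2) and (3) show that $\hat b_j-\check b_j$ is a convex combination of $-\check b_j$ and $\sigma(n\hat\theta_j)^{-1/2}z_j$. Its square is at most the sum of their squares, so
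$$\mathbb E_*\|\hat b-b\|^2\le\|b\|^2+\frac{\sigma^2}{n}\sum_{j\le J}\hat\theta_j^{-1}\le M_1+\sigma^2n^{1/3}V_n. \tag{9}$$
Thus $\mathbb E_*\|\hat b^\circ-b\|^2\le Cn^{4/3}$ always. This disposes of bounded $n$ and, by Lemma 2, of the event $A^c$.

On $A$ we have $\frac34\theta_1\le\hat\theta_1\le\frac54\theta_1$, and hence $\hat\theta_1\ge1/n$ for large $n$. Consequently
$$\mathbb P(\hat b^\circ\ne\hat b)\le\mathbb P(\hat\theta_1<1/n)\le C_Dn^{-D}. \tag{10}$$
It remains to prove that $\mathbb E\big[\|\hat b-b\|^2\mathbf 1_A\big]\le Cr_n$ for large $n$.

Let $m$ be the smallest block endpoint $s_i$ that is at least $n^{1/(\alpha+2\beta)}$. By (4), $m\le5n^{1/(\alpha+2\beta)}$, so
$$m^{\alpha+1}/n\asymp m^{1-2\beta}\asymp r_n .$$
On $A$, the cut-off level $n^{-1/3}\hat\theta_1$ lies in $[3\delta,5\delta]$. For $j\le J$, (8) then gives $\theta_j>2\delta$. Moreover, $\alpha<\beta$ means that $\alpha/(\alpha+2\beta)<1/3$, so for large $n$ we have $\theta_m>6\delta$ and hence $\hat\theta_m>5\delta$. Therefore, on $A$,
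$$m\le J,\qquad \tfrac12\theta_j\le\hat\theta_j\le\tfrac32\theta_j\quad(j\le J). \tag{11}$$
In particular, (4) and (5) give $\hat\theta_j\asymp s_i^{-\alpha}$ for $j\in B_i$, and $s_i^\alpha\le Cn^{1/3}$ for every nonempty block.

Parseval's identity in the empirical basis reads
$$\|\hat b-b\|^2=\sum_i\sum_{j\in B_i}\hat\theta_j^{-1}(\hat d_j-\check d_j)^2+\sum_{j>J}\check b_j^2 .$$
By (2), Lemma 3 applies conditionally to each nonempty block, with $\nu=\sigma/\sqrt n$. On $A$ it gives
$$\mathbb E_*\sum_{j\in B_i}\hat\theta_j^{-1}(\hat d_j-\check d_j)^2\le C\min\Big\{\frac{s_i^\alpha L_i}{n},\ \sum_{j\in B_i}\check b_j^2+n^{-2/3}e^{-cL_i}\Big\}. \tag{12}$$
Use the first bound for the blocks with $s_i\le m$, whose lengths add up to $m$. Use the second for the remaining nonempty blocks. There are at most $n$ of these, and each has $L_i\ge m/(4\log n)$ by (4). Since $m\le J$, we obtain on $A$
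$$\mathbb E_*\|\hat b-b\|^2\le C\Big(\frac{m^{\alpha+1}}n+n^{1/3}e^{-cm/\log n}+\sum_{j>m}\check b_j^2\Big).$$

The first two terms are $O(r_n)$. For the third, take $k=\lfloor(3M_0^2)^{-1/\alpha}m\rfloor$, so that $k\asymp m$ for large $n$. By (5) and (11), $\theta_k\ge3\theta_m\ge2\hat\theta_m$ on $A$. Lemmas 1 and 2, with (5) and (6), now yield
$$\mathbb E\Big[\mathbf 1_A\sum_{j>m}\check b_j^2\Big]\le Ck^{1-2\beta}+C\sum_{l\le k}\frac1{n\theta_l}\le C\Big(k^{1-2\beta}+\frac{k^{\alpha+1}}n\Big)\le Cr_n .$$
This proves (i).

**Part (ii).** Constants may now depend also on $\mathcal H$ and $n_0$. By (i), (9) and (10), it suffices to show that $\mathbb E[V_n\mathbf 1\{\hat\theta_1<1/n\}]\le Cn^{-2}$ on $\mathcal H$ for $n\ge n_0$.

Suppose that $\hat\theta_1>0$, so that $1\in B_1$. Whatever the value of $\check d_1$, (2) shows that $|\tilde d_1|\ge4\sigma\sqrt{\lambda/n}$ with conditional probability at least $\mathbb P\{N(0,1)\ge4\sqrt\lambda\}$. On this event the first shrinkage factor is at least $3/4$, because $L_1\le4$. Hence
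$$\mathbb E_*\|\hat b\|^2\ge cV_n/n. \tag{13}$$
The hypothesis of (ii) therefore implies $\sup_{\mathcal H}\mathbb EV_{n_0}<\infty$.

For $I\subset\{1,\dots,n\}$ let
$$t(I)=\sup_{\|u\|=1}\ \min_{v\in\mathbb R}\ \sum_{i\in I}(\langle X_i,u\rangle-v)^2 .$$
This is $|I|$ times the largest empirical eigenvalue of the subsample $I$. It is nondecreasing in $I$, and it vanishes exactly when the curves in the subsample coincide. If $0<\hat\theta_1<1/n$, then some $I$ of size $n_0$ has $t(I)>0$. For this $I$, monotonicity gives $V_n\le n/t(I)$ and $t(I^c)<1$. Summing over $I$ and using the independence of $t(I)$ and $t(I^c)$, we get
$$\mathbb E[V_n\mathbf 1\{\hat\theta_1<1/n\}]\le n^{n_0+1}\;\mathbb EV_{n_0}\;\mathbb P\big\{t(\{1,\dots,n-n_0\})<1\big\}.$$
By (10) at sample size $n-n_0$, the last probability is $O(n^{-D})$ for every $D$. Taking $D=n_0+3$ completes the proof. ∎

### 4.3 Proof of auxiliary lemmas

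#### 4.3.1 Proof of Lemma 1

Let $Q$ be the orthogonal projection onto the closed span of $\{\hat\phi_j:j>m\}$. Then $\|Q\hat Ku\|\le\hat\theta_m\|Qu\|$ for every $u$. For $l\le k$ we have $\hat\theta_m\le\theta_l/2$, so
$$\theta_l\|Q\phi_l\|=\|QK\phi_l\|\le\tfrac12\theta_l\|Q\phi_l\|+\|(\hat K-K)\phi_l\| .$$
Thus $\|Q\phi_l\|\le2\theta_l^{-1}\|(\hat K-K)\phi_l\|$. By the triangle and Cauchy–Schwarz inequalities,
$$\|Qb\|\le\Big(\sum_{l>k}b_l^2\Big)^{1/2}+\|b\|\Big(\sum_{l\le k}\|Q\phi_l\|^2\Big)^{1/2}.$$
Since $\|Qb\|^2=\sum_{j>m}\check b_j^2$, squaring gives the result. ∎

#### 4.3.2 Proof of Lemma 2

We may assume $\mathbb EX_1=0$. For each integer $r\ge1$, Minkowski's inequality, (5) and (7) give
$$(\mathbb E\|X_1\|^{2r})^{1/r}\le\sum_j(\mathbb Ex_{1,j}^{2r})^{1/r}\le C_r .$$
Independent, identically distributed, centered elements $W_i$ of a Hilbert space satisfy the familiar bound
$$\mathbb E\|\bar W\|^{2r}\le C_rn^{-r}\,\mathbb E\|W_1\|^{2r}. \tag{14}$$
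To see this, expand $\|\sum_iW_i\|^{2r}$ into products of $r$ inner products. A product in which some index occurs exactly once has mean zero. At most $C_rn^r$ products remain, and by Hölder's inequality each has mean at most $\mathbb E\|W_1\|^{2r}$.

Now write
$$\hat K-K=\frac1n\sum_{i=1}^n(X_i\otimes X_i-K)-\bar X\otimes\bar X .$$
Apply (14) to the first term in the space of Hilbert–Schmidt operators, and to $\bar X$ in $L_2([0,1])$. This gives $\mathbb E\Delta^{2r}\le C_rn^{-r}$, so $\mathbb P(A^c)\le C_rn^{-r/3}$ for every $r$ by Markov's inequality. With $\bar x_l=\langle\bar X,\phi_l\rangle$, the same decomposition gives
$$\mathbb E\|(\hat K-K)\phi_l\|^2\le\frac2n\,\mathbb E\big[x_{1,l}^2\|X_1\|^2\big]+2\,\mathbb E\big[\bar x_l^{\,2}\|\bar X\|^2\big]\le\frac{C\theta_l}n .$$
The last step uses the Cauchy–Schwarz inequality, followed by (7) and (14) with $r=2$. ∎

#### 4.3.3 Proof of Lemma 3

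Let $\tau=\nu\sqrt{\lambda L}$. From the definition of $\hat d$,
$$|\hat d-y|=\min\{|y|,\tau^2/|y|\}\le\tau,\qquad |\hat d|=(1+\tau/|y|)(|y|-\tau)_+\le2(|y|-\tau)_+ .$$
Consequently
$$|\hat d-d|\le\min\big\{\tau+\nu|z|,\ \ 3|d|+2\nu(|z|-\sqrt{\lambda L})_+\big\}.$$
The first expression has second moment at most $2(\lambda+1)L\nu^2$. For the second, put $h=(1-1/\lambda)/2$, so that $\mathbb Ee^{h|z|^2}=\lambda^{\ell/2}\le\lambda^{L/2}$. Then
$$\mathbb E(|z|-\sqrt{\lambda L})_+^2\le\mathbb E(|z|^2-\lambda L)_+\le h^{-1}\mathbb Ee^{h(|z|^2-\lambda L)}\le h^{-1}(\lambda e^{1-\lambda})^{L/2}.$$
Since $\lambda e^{1-\lambda}<1$, the lemma follows. ∎

### 4.4 Proof of Proposition 1 and the remarks

**Proposition 1.** Take $\phi_1=1$ and $\phi_j(u)=\sqrt2\cos((j-1)\pi u)$ for $j\ge2$. Let $G=\sum_jj^{-\alpha/2}g_j\phi_j$, with independent standard normal $g_j$. Since $\alpha>2$, the series converges uniformly almost surely. Thus $G$ is a continuous Gaussian process with bounded variance, and
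$$\mathbb E(G(u)-G(v))^2\le C\sum_j\min\{j^{-2},|u-v|^2\}\le C|u-v| .$$
Let $U$ be uniform on $(0,1)$ and independent of $G$. Put $X=\kappa e^{-1/U}G$, where $\kappa^2\mathbb Ee^{-2/U}=1$, and put $b=0$.

Then $\theta_j=j^{-\alpha}$, so (5) and the spacing condition hold. The multiplier $\kappa e^{-1/U}$ is bounded. Hence (7) holds, and for every $p>0$,
$$\sup_u\mathbb E|X(u)|^p<\infty,\qquad \mathbb E|X(u)-X(v)|^p\le C_p|u-v|^{p/2}.$$
These are the required bounds on values and increments, so the distribution belongs to $\mathcal F\cap\mathcal F_1$.

With $U^*=\max_{i\le n}U_i$, we have almost surely
$$0<\hat\theta_1\le\frac1n\sum_i\|X_i\|^2\le\kappa^2e^{-2/U^*}\,\frac1n\sum_i\|G_i\|^2 .$$
Now $U^*$ is independent of the $G_i$, and $\mathbb Ee^{2/U^*}=\int_0^1nu^{n-1}e^{2/u}\,du=\infty$. Thus $\mathbb EV_n=\infty$, and the risk is infinite by (13). ∎

**Remark 1.** Choose an integer $p\ge\max\{2,2/\eta\}$ and let $n_0=2p$. At this sample size, for each $i\le p$,
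$$n_0\hat\theta_1\ge t(\{2i-1,2i\})=\tfrac12\|X_{2i}-X_{2i-1}\|^2 .$$
Hence $V_{n_0}\le2n_0\prod_{i\le p}\|X_{2i}-X_{2i-1}\|^{-2/p}$. By independence, $\mathbb EV_{n_0}$ is bounded over $\mathcal H$, and by (9) so is the risk. For Gaussian predictors, $\|X_1-X_2\|\ge|x_{1,1}-x_{2,1}|$ and $x_{1,1}-x_{2,1}\sim N(0,2\theta_1)$, so we may take $\eta=1/2$. ∎

**Remark 2.** Lemma 3 still applies to the shortened block. Bounding its exponential factor in (12) by one adds $Cn^{-2/3}$ to the risk, and the rest of the proof is unchanged.

To see that this term is needed, let $\alpha>2$, let $n$ be large, and let $s$ be the largest block endpoint with $s+2\le n^{1/(3\alpha)}$. Take $b=0$ and a Gaussian predictor with the cosine eigenfunctions above and eigenvalues
$$\theta_1=n^{1/3}(s+3/2)^{-\alpha}\in[1,5^\alpha],\qquad \theta_j=j^{-\alpha}\quad(j\ge2).$$
These distributions lie in one fixed class $\mathcal F$. The level $n^{-1/3}\theta_1$ lies between $\theta_{s+2}$ and $\theta_{s+1}$, at a distance of order $n^{-(\alpha+1)/(3\alpha)}\gg n^{-1/2}$ from each. Since $\mathbb E\Delta^2\le C/n$, (8) shows that $J=s+1$ and $\hat\theta_J\asymp n^{-1/3}$ with probability tending to one. The last block then contains one retained coefficient and has shortened length at most two. The argument for (13) gives $\mathbb E_*\hat b_J^2\ge c/(n\hat\theta_J)\ge cn^{-2/3}$ on this event. ∎
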